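# Likelihood-based selection by monotone chaining

Claude

*Autonomous unpublished manuscript*

## Summary

Shen, Pan and Zhu (2012) state that constrained $L_0$-likelihood reproduces the oracle estimator with exponentially small error probability. Their proof rests on the likelihood ratio inequality of Wong and Shen, which uses chaining with adaptive truncation. We give a short, self-contained proof that needs no adaptive truncation. Along decreasing upper brackets every chaining increment is nonpositive, so its second moment alone controls its upper tail.

The theorem is false as printed, because its original proof uses stronger hypotheses than it states. We give counterexamples. Under the hypotheses that the original proof uses, we obtain all of its conclusions, with better constants. The same argument covers the truncated $L_1$ surrogate.

**Keywords:** Bracketing entropy; chaining; feature selection; Hellinger distance; oracle estimator.

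## 1 Introduction

A selection method is most useful when it returns the estimate that would have been computed had the informative features been known. This article concerns the proof that constrained maximum likelihood does so for a general likelihood.

Let $Y_1,\dots,Y_n$ be independent with density $g(\theta^0,\cdot)$ relative to a measure $\mu$. The parameter $\theta=(\beta,\eta)\in\Theta$ has a part of interest $\beta\in\mathbb R^p$ and possibly a nuisance part $\eta$. Let $A_0$ be the support of $\beta^0$, with $p_0=|A_0|\ge1$. The constrained $L_0$-likelihood problem is

$$
\text{maximize } L(\theta)=\sum_{i=1}^n\log g(\theta,Y_i)\quad\text{subject to}\quad\sum_{j=1}^pI(\beta_j\ne0)\le K. \tag{1}
$$

Write $\Theta_A=\{\theta\in\Theta:\beta_j=0\text{ for }j\notin A\}$ and $h(\theta,\theta^0)=\frac12\|g^{1/2}(\theta,\cdot)-g^{1/2}(\theta^0,\cdot)\|_{L_2(\mu)}\le1$. The difficulty of selection is measured by

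$$
C_{\min}=C_{\min}(\theta^0)=\inf\Big\{\frac{h^2(\theta,\theta^0)}{|A_0\setminus A|}:\ \theta\in\Theta_A,\ A\ne A_0,\ |A|\le p_0\Big\}. \tag{2}
$$

The main result of Shen, Pan and Zhu [7, Theorem 1] bounds the probability that (1), with $K=p_0$, misses the oracle estimator. From that bound they derive selection consistency and oracle risk under

$$
C_{\min}\ge d_0\frac{\log p}{n}. \tag{3}
$$

Linear regression is treated separately in [8].

The proof in [7] counts the wrong supports and applies Theorem 1 of Wong and Shen [11] to each. Most of the work lies in that theorem, which combines lower truncation of log-likelihood ratios, a Bernstein inequality and the bracketing argument of Ossiander [5]. That argument chooses a truncation level at every scale, stops the chain at a scale depending on the sample point, and bounds the resulting remainders. For related likelihood bounds see [1, 9] and, recently, [2]. The treatments of bracketing in [3, 6, 10] all retain adaptive truncation. Using brackets of just one width avoids it, but costs a logarithmic factor in the entropy condition and in the rate.

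This article addresses two issues. First, we show that adaptive truncation can be dropped at no cost. The resulting proof uses two elementary inequalities for the exponential function, Markov's inequality and union bounds. It quotes no result on empirical processes or likelihood ratios. Second, we correct the statement. The entropy assumption of [7] is stated on a narrower range than its proof needs, and (3) does not imply the separation used in that proof. Theorem 3 shows that either gap alone makes the printed statement false.

Several ingredients are borrowed. The count of supports is from [7]. The use of a majorant of the logarithm that is bounded below follows [11]. Hellinger shells and nested brackets are standard; see [9] and [10, Section 6]. The one-sided tail bound for variables of one sign appears in Maurer [4]. Our contribution to the argument is the observation that this bound, applied along nested upper brackets, replaces adaptive truncation. We have not seen this observation elsewhere.

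Section 2 describes the estimators and the method of proof. Section 3 states the results and compares them with [7]. The Appendix contains the proofs.

## 2 Method

### 2.1 Estimators

Let $\hat\theta^{L_0}$ solve (1), and let $\hat A^{L_0}$ be the support of its $\beta$-part. The oracle estimator $\hat\theta^{ml}$ maximizes $L$ over $\Theta_{A_0}$. For $\tau>0$, the truncated $L_1$ estimator $\hat\theta^T$ maximizes $L$ subject to

$$
\sum_{j=1}^p\min(|\beta_j|/\tau,1)\le K. \tag{4}
$$

As in [7], global maximizers are assumed to exist. Ties are resolved by one common rule applied to the set of maximizers. Probabilities of nonmeasurable events are outer probabilities.

### 2.2 Monotone chaining

Only an upper bound on the likelihood of a wrong model is needed. We therefore replace the logarithm by

$$
\phi(v)=\begin{cases}v-1,&0\le v\le1,\\ \log v,&v\ge1.\end{cases} \tag{5}
$$

This function is increasing and 1-Lipschitz, and $\log v\le\phi(v)\le v-1$.

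Approximate a square-root likelihood ratio $r$ from above by brackets $v_0\ge v_1\ge\dots\ge v_m\ge r$. Then

$$
\log r\le\phi(v_0)+\sum_{k=1}^m\{\phi(v_k)-\phi(v_{k-1})\}.
$$

The first term has an exponential moment because $\phi$ grows logarithmically. The other terms may be unbounded, but they are nonpositive. Their large values can only lower the sum, so nothing needs to be truncated.

## 3 Theory

### 3.1 Constrained $L_0$-likelihood

For a class $\mathcal F$, let $H(t,\mathcal F)$ be the logarithm of the least number of brackets $[f^l,f^u]$ with $\|f^u-f^l\|_{L_2(\mu)}\le t$ that cover $\mathcal F$. Bracket inequalities hold pointwise, outside one null set common to the class. We set $H(t,\emptyset)=0$. For $\mathcal T\subset\Theta$, put

$$
\mathcal B(\mathcal T,\varepsilon)=\{g^{1/2}(\theta,\cdot):\theta\in\mathcal T,\ h(\theta,\theta^0)\le2\varepsilon\}.
$$

Throughout, $c_2=1/1600$.

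**Assumption A (Local entropy).** There is $D>0$, possibly depending on $(n,p_0,p)$, such that whenever $|A|\le p_0$ and $\varepsilon^2/8<t<\varepsilon\le1$,

$$
H(t,\mathcal B(\Theta_A,\varepsilon))\le D\log(2\varepsilon/t). \tag{6}
$$

The coefficient in [7] is $c_0|A|(\log p)^2$, so that setting corresponds to $D=c_0p_0(\log p)^2$.

We first state a local inequality of Wong–Shen type.

**Lemma 1 (Likelihood ratios).** *Let $\mathcal T\subset\Theta$ and $\varepsilon_0>0$. Suppose that*

$$
\int_{\varepsilon^2/8}^{\varepsilon}H^{1/2}(t,\mathcal B(\mathcal T,\varepsilon))\,dt\le\frac{n^{1/2}\varepsilon^2}{100} \tag{7}
$$

*whenever $\varepsilon_0\le\varepsilon\le1$. Then*

$$
P\big(L(\theta)\ge L(\theta^0)-n\varepsilon_0^2\text{ for some }\theta\in\mathcal T\text{ with }h(\theta,\theta^0)\ge\varepsilon_0\big)\le3e^{-c_2n\varepsilon_0^2}.
$$

Call $\varepsilon_n\ge n^{-1/2}$ an *oracle rate* at $\theta^0$ if (7) holds for $\mathcal T=\Theta_{A_0}$ whenever $\varepsilon_n\le\varepsilon\le1$.

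**Theorem 1 (Error bound and oracle properties).** *Suppose that Assumption A holds, $K=p_0$, and*

$$
nC_{\min}\ge20000\,D. \tag{8}
$$

*Then, for every $(n,p_0,p)$,*

$$
P\big(\hat\theta^{L_0}\ne\hat\theta^{ml}\text{ or }\hat A^{L_0}\ne A_0\big)\le\exp\{-c_2nC_{\min}+2\log(p+1)\}. \tag{9}
$$

*If (3) also holds with $d_0\ge12800$, the following are true as $n,p\to\infty$.*

**(A)** *(Selection consistency) $P(\hat\theta^{L_0}\ne\hat\theta^{ml})\to0$ and $P(\hat A^{L_0}\ne A_0)\to0$.*

**(B)** *(Oracle risk) Let $\varepsilon_n$ be an oracle rate. If $\frac{c_2}2nC_{\min}+\log Eh^2(\hat\theta^{ml},\theta^0)\to\infty$, then*

$$
Eh^2(\hat\theta^{L_0},\theta^0)=(1+o(1))Eh^2(\hat\theta^{ml},\theta^0)=O(\varepsilon_n^2),\qquad h^2(\hat\theta^{L_0},\theta^0)=O_p(\varepsilon_n^2).
$$

**(C)** *(Uniformity) Let $B_0$ be any set of true parameters at each of which Assumption A, (8) and (3) hold, with $K=p_0$ at each. Then (A) is uniform over $B_0$. If $\varepsilon_n$ is an oracle rate throughout $B_0$, then $\sup_{B_0}Eh^2(\hat\theta^{ml},\theta^0)=O(\varepsilon_n^2)$. If $\frac{c_2}2n\inf_{B_0}C_{\min}+\log\sup_{B_0}Eh^2(\hat\theta^{ml},\theta^0)\to\infty$, then*

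$$
\frac{\sup_{B_0}Eh^2(\hat\theta^{L_0},\theta^0)}{\sup_{B_0}Eh^2(\hat\theta^{ml},\theta^0)}\to1.
$$

In particular, (C) applies to the $L_0$-band $\{\theta^0:p_0\le u,\ C_{\min}\ge l\}$ when Assumption A holds there with a common $D$ and $nl\ge\max(d_0\log p,\,20000D)$.

**Remark (Comparison with [7]).** Theorem 1 makes three corrections to the printed hypotheses. Each is already needed in the proof given in [7].

1. *Range of the entropy bound.* The printed range is $\varepsilon/16<t<\varepsilon$. Display (20) of [7] uses the bound down to width $\varepsilon^2/2560$. We use it down to $\varepsilon^2/8$.
2. *Separation.* The proof in [7] requires $C_{\min}\ge\varepsilon_{n,p_0,p}^2$, for a quantity defined just before that display. With the constants given there, $\varepsilon_{n,p_0,p}^2>10^7c_0p_0(\log p)^2/n$. This requirement does not follow from (3), and it implies (8).
3. *The rate.* Part (B) of [7] allows any solution of its local entropy inequality (9). The local inequality is also needed at larger radii, with $n\varepsilon_n^2$ bounded below, as in our definition of an oracle rate. At each radius, inequality (9) of [7] implies our (7).

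In the remaining respects Theorem 1 is at least as strong as the printed result. The constant $c_2$ rises from $2/26001$ to $1/1600$, a factor $e^3$ disappears from the error bound, and the requirement $d_0>26001$ relaxes to $d_0\ge12800$. When $D=O(\log p)$, condition (8) follows from (3) with a large enough $d_0$.

### 3.2 Constrained truncated $L_1$-likelihood

Let $\theta_{\tau^+}$ be obtained from $\theta$ by setting to zero each $\beta_j$ with $|\beta_j|<\tau$. Put $\Theta_A^\tau=\{\theta\in\Theta:|\beta_j|\le\tau\text{ for }j\notin A\}$. The next condition is from [7].

**Assumption B.** There are $d_1,d_2,d_3>0$ such that, for every $\theta\in\Theta$, we have $\theta_{\tau^+}\in\Theta$ and

$$
h^2(\theta,\theta^0)\ge d_1h^2(\theta_{\tau^+},\theta^0)-d_3p\tau^{d_2}.
$$

**Theorem 2 (The surrogate).** *Suppose that Assumption A holds with $\Theta_A^\tau$ in place of $\Theta_A$, that Assumption B holds, and that $d_3p\tau^{d_2}\le d_1C_{\min}/2$. Then Theorem 1 holds for $\hat\theta^T$, with $C_{\min}$ replaced by $d_1C_{\min}/2$ in its hypotheses and conclusions. For (C), these conditions are imposed throughout $B_0$.*

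### 3.3 Necessity of the corrections

**Theorem 3 (Counterexamples).** *For each of the following statements there is a sequence of identifiable models, with $K=p_0$ and $n,p\to\infty$, for which it holds.*

**(i)** *The size $p_0$ follows any prescribed sequence with $1\le p_0<p$. Bound (6) holds with coefficient $2|A|(\log p)^2$ for all $0<t<\varepsilon\le1$, and $nC_{\min}\sim p_0(\log p)^2/64$. Yet $P(\hat\theta^{L_0}\in\Theta_{A_0})\to0$.*

**(ii)** *Here $p_0=1$, $p=n$, and $C_{\min}$ is bounded away from zero. Bound (6) holds with coefficient $|A|(\log p)^2$ for $\varepsilon/16<t<\varepsilon\le1$. Yet $P(\hat\theta^{L_0}\in\Theta_{A_0})\to0$.*

**(iii)** *Assumption A, (3) and (8) hold, and $\mathcal B(\Theta_{A_0},1/n)$ has zero entropy at every width. Yet $\liminf nEh^2(\hat\theta^{ml},\theta^0)>0$.*

In (i) and (ii), the printed entropy assumption of [7] holds, and (3) eventually holds for every fixed $d_0$. The printed error bound and selection consistency therefore fail, whatever the constants. Part (i) also shows that the order $D/n$ required by (8) cannot be lowered in general. In (iii), $\varepsilon=1/n$ solves the local entropy inequality but the risk is not $O(\varepsilon^2)$.

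These examples concern the general theorem. They do not rule out consistency under (3) alone in models with more structure, such as linear regression.

## References

1. Birgé L, Massart P. Rates of convergence for minimum contrast estimators. Probab Theory Related Fields. 1993; 97:113–150.
2. Kaji T. The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. 2026. arXiv:2601.17860.
3. Massart P. Concentration Inequalities and Model Selection. Lecture Notes in Mathematics 1896. Springer; 2007.
4. Maurer A. A bound on the deviation probability for sums of non-negative random variables. J Inequal Pure Appl Math. 2003; 4(1): art 15.
5. Ossiander M. A central limit theorem under metric entropy with $L_2$ bracketing. Ann Probab. 1987; 15:897–919.
6. Pollard D. Maximal inequalities via bracketing with adaptive truncation. Ann Inst H Poincaré Probab Statist. 2002; 38:1039–1052.
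7. Shen X, Pan W, Zhu Y. Likelihood-based selection and sharp parameter estimation. J Amer Statist Assoc. 2012; 107:223–232. (Statements and equation numbers are quoted from the author manuscript.)
8. Shen X, Pan W, Zhu Y, Zhou H. On constrained and regularized high-dimensional regression. Ann Inst Statist Math. 2013; 65:807–832.
9. van de Geer S. Empirical Processes in M-Estimation. Cambridge Univ. Press; 2000.
10. van de Geer S, Lederer J. The Bernstein–Orlicz norm and deviation inequalities. Probab Theory Related Fields. 2013; 157:225–250.
11. Wong WH, Shen X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann Statist. 1995; 23:339–362.

## 4 Appendix

For a function $f$, write $Ef=Ef(Y_1)$, $E_nf=n^{-1}\sum_if(Y_i)$ and $\|f\|=(Ef^2)^{1/2}$.

### Proof of Lemma 1

We use two inequalities:

$$
\begin{aligned}
e^{\lambda z}&\le1+\lambda z+\tfrac12\lambda^2z^2&&(z\le0,\ \lambda\ge0),\\
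e^{\lambda\phi(v)}&\le1+\lambda\phi(v)+\tfrac12\lambda^2(v-1)^2&&(v\ge0,\ 0\le\lambda\le1).
\end{aligned} \tag{10}
$$

The first follows from Taylor's formula and gives the second for $v\le1$. For $v\ge1$ and $z=\log v$, the exponential series gives $e^{\lambda z}-1-\lambda z\le\lambda^2(v-1-\log v)\le\lambda^2(v-1)^2/2$.

*The chain.* Fix $\varepsilon\in[\varepsilon_0,1]$. Put $\delta_k=2^{-k}\varepsilon$, and choose $m$ with $\varepsilon^2/4<\delta_m\le\varepsilon^2/2$. For $0\le k\le m$, fix a cover of $\mathcal B(\mathcal T,\varepsilon)$ by $e^{H_k}$ brackets of width at most $\delta_k$, where $H_k=H(\delta_k,\mathcal B(\mathcal T,\varepsilon))$. These numbers are finite by (7).

Let $\theta\in\mathcal T$ lie in the shell $\varepsilon\le h(\theta,\theta^0)\le2\varepsilon$. On $\{g(\theta^0,\cdot)>0\}$ define $r=g^{1/2}(\theta,\cdot)/g^{1/2}(\theta^0,\cdot)$. Then

$$
E(r-1)=-2h^2(\theta,\theta^0)\le-2\varepsilon^2,\qquad\|r-1\|\le4\varepsilon.
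$$

Let $b_k$ be the upper end of a level-$k$ bracket containing $g^{1/2}(\theta,\cdot)$, and set $v_k=\min(b_0,\dots,b_k)/g^{1/2}(\theta^0,\cdot)$. Thus $v_0\ge\dots\ge v_m\ge r$ and $\|v_k-r\|\le\delta_k$. Define

$$
X_0=\phi(v_0),\qquad X_k=\phi(v_k)-\phi(v_{k-1})\le0\quad(1\le k\le m).
$$

We have $\|v_0-1\|\le5\delta_0$, and $\|X_k\|\le\|v_{k-1}-r\|\le2\delta_k$ for $k\ge1$. Taking expectations in (10) and using $1+y\le e^y$ gives

$$
Ee^{\lambda(X_k-EX_k)}\le\exp(25\lambda^2\delta_k^2/2). \tag{11}
$$

This holds for all $\lambda\ge0$ if $k\ge1$, and for $0\le\lambda\le1$ if $k=0$.

*The union bound.* As $\theta$ ranges over the shell, $X_k$ ranges over at most $e^{H_0+\dots+H_k}$ functions. Put $x=c_2n\varepsilon^2$ and

$$
a_k=5\delta_k\Big\{\frac2n\sum_{j=0}^k(H_j+x)\Big\}^{1/2}.
$$

Note that $\sum_{k\ge j}\delta_k\le2\delta_j$ and $\delta_jH_j^{1/2}\le2\int_{\delta_j/2}^{\delta_j}H^{1/2}(t,\mathcal B(\mathcal T,\varepsilon))\,dt$. By subadditivity of the square root and (7),

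$$
\sum_{k=0}^ma_k\le10\sqrt{\frac2n}\sum_{j=0}^m\delta_j\big(H_j^{1/2}+x^{1/2}\big)\le20\sqrt2\Big(\frac1{100}+\frac1{40}\Big)\varepsilon^2<\varepsilon^2.
$$

In particular $\lambda=a_k/(25\delta_k^2)$ is admissible in (11), also for $k=0$. With this choice, Markov's inequality gives, for each possible $X_k$,

$$
P(E_nX_k-EX_k>a_k)\le\exp\Big(-\frac{na_k^2}{50\delta_k^2}\Big)=e^{-(H_0+\dots+H_k)-(k+1)x}.
$$

Hence, outside an event of probability at most $\sum_{k\ge0}e^{-(k+1)x}=1/(e^x-1)$, none of these deviations occurs. Since $\sum_kX_k=\phi(v_m)\le v_m-1$, every $\theta$ in the shell then satisfies

$$
\frac{L(\theta)-L(\theta^0)}{2n}=E_n\log r\le E_n\phi(v_m)<E(v_m-1)+\varepsilon^2\le-2\varepsilon^2+\delta_m+\varepsilon^2\le-\frac{\varepsilon^2}2.
$$

*The shells.* The shells with $\varepsilon=2^j\varepsilon_0\le1$, $j\ge0$, cover $\{\theta\in\mathcal T:h(\theta,\theta^0)\ge\varepsilon_0\}$. Let $Q$ be the probability in the lemma and let $x_0=c_2n\varepsilon_0^2$. By convexity, $e^{4^jx_0}-1\ge4^j(e^{x_0}-1)$, so $Q\le\frac43(e^{x_0}-1)^{-1}$. Therefore $Qe^{x_0}\le Q+\frac43\le3$. ∎

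### Proof of Theorem 1

By the Cauchy–Schwarz inequality,

$$
\int_0^\varepsilon\{D\log(2\varepsilon/t)\}^{1/2}dt\le\varepsilon\{D(1+\log2)\}^{1/2}\le\varepsilon(2D)^{1/2}.
$$

So Assumption A and (8) give (7) for $\mathcal T=\Theta_A$ whenever $|A|\le p_0$ and $C_{\min}\le\varepsilon^2\le1$.

Let $A\ne A_0$ with $|A|\le p_0$, and put $i=|A_0\setminus A|\ge1$. On $\Theta_A$ we have $h^2(\theta,\theta^0)\ge iC_{\min}$. By Lemma 1, the probability that $L(\theta)\ge L(\theta^0)$ for some $\theta\in\Theta_A$ is at most $3e^{-ic_2nC_{\min}}$.

Such an $A$ arises from $A_0$ by deleting $i$ indices and adding at most $i$ others. The number of choices is at most $\{p_0(p-p_0+1)\}^i\le\{(p+1)^2/4\}^i$. Put $z=\frac14(p+1)^2e^{-c_2nC_{\min}}$. The right side of (9) is $4z$, so we may assume $z<1/4$. The probabilities above then sum to at most $3\sum_{i\ge1}z^i\le4z$.

Outside the union of these events, every feasible $\theta$ with $L(\theta)\ge L(\theta^0)$ has support exactly $A_0$. The set $\Theta_{A_0}$ is feasible and contains $\theta^0$. Hence (1) and the oracle problem have the same maximizers, all with support $A_0$. This proves (9).

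Under (3) with $d_0\ge8/c_2=12800$ and $p\ge2$, we have $(p+1)^2\le p^4\le e^{c_2nC_{\min}/2}$. The bound (9) is then at most $e^{-c_2nC_{\min}/2}\le p^{-4}$, which proves (A). Since $h\le1$, it also gives

$$
\big|Eh^2(\hat\theta^{L_0},\theta^0)-Eh^2(\hat\theta^{ml},\theta^0)\big|\le e^{-c_2nC_{\min}/2}. \tag{12}
$$

Because $L(\hat\theta^{ml})\ge L(\theta^0)$, Lemma 1 yields $P(h^2(\hat\theta^{ml},\theta^0)\ge s)\le3e^{-c_2ns}$ for $s\ge\varepsilon_n^2$. Integrating in $s$,

$$
Eh^2(\hat\theta^{ml},\theta^0)\le\varepsilon_n^2+\frac3{c_2n}\le4801\,\varepsilon_n^2. \tag{13}
$$

The proviso in (B) says that the right side of (12) is of smaller order than the oracle risk. So (B) follows from (12), (13) and Markov's inequality. Taking suprema over $B_0$ in the bound $p^{-4}$, in (12) and in (13) gives (C). ∎

### Proof of Theorem 2

Let $\theta$ satisfy (4) with $K=p_0$, and put $A=\{j:|\beta_j|\ge\tau\}$. Then $|A|\le p_0$. If $A=A_0$, these coordinates exhaust the constraint, so $\beta$ has support exactly $A_0$. Otherwise $i=|A_0\setminus A|\ge1$, $\theta\in\Theta_A^\tau$ and $\theta_{\tau^+}\in\Theta_A$. Assumption B then gives

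$$
h^2(\theta,\theta^0)\ge d_1iC_{\min}-d_1C_{\min}/2\ge i\,d_1C_{\min}/2.
$$

Apply Lemma 1 to $\Theta_A^\tau$ with $\varepsilon_0^2=i\,d_1C_{\min}/2$. All of $\Theta_{A_0}$ satisfies (4), so the count of supports and the remainder of the preceding proof apply with $d_1C_{\min}/2$ in place of $C_{\min}$. ∎

### Proof of Theorem 3

Take $p\ge3$. Let $e_j$ be the coordinate vectors and $1_A=\sum_{j\in A}e_j$.

**(i)** Put $q=\lfloor p_0(\log p)^2\rfloor$, $a=q^{1/2}/2$ and $n=(p_0q)^2$. Let $A_0=\{1,\dots,p_0\}$ and $A_1=\{2,\dots,p_0+1\}$. Take $Y_i\sim N(n^{-1/2}\theta,I_{p+q})$, with

$$
\Theta=\{(\beta,0):\beta\in\{0,a\}^p\}\cup\{(a1_{A_1},\eta):\eta\in\{-1,1\}^q\},\qquad\theta^0=(a1_{A_0},0).
$$

For $|A|\le p_0$, the set $\Theta_A$ has $2^{|A|}$ points if $A\ne A_1$, and at most $2^{p_0+q}$ points if $A=A_1$. Since $\log(2\varepsilon/t)\ge\log2$, the entropy bound follows.

Write $|\cdot|_2$ for the Euclidean norm. Every feasible $\theta$ has $|\theta-\theta^0|_2^2\le2p_0a^2+q=o(n)$. So, uniformly over such $\theta$,

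$$
h^2(\theta,\theta^0)=\tfrac12\big\{1-e^{-|\theta-\theta^0|_2^2/(8n)}\big\}=(1+o(1))\frac{|\theta-\theta^0|_2^2}{16n}.
$$

On $\Theta_A$ we have $|\theta-\theta^0|_2^2\ge a^2|A_0\setminus A|$, and equality is attained by deleting one nonzero coordinate of $\theta^0$. Thus $nC_{\min}\sim a^2/16=q/64$.

The vector $W=n^{-1/2}\sum_iY_i-\theta^0$ is standard normal, and

$$
L(\theta)-L(\theta^0)=\langle\theta-\theta^0,W\rangle-\tfrac12|\theta-\theta^0|_2^2.
$$

On $\Theta_{A_0}$ this is at most $\frac12\sum_{j\le p_0}W_j^2=o_p(q)$. At $\beta=a1_{A_1}$ and $\eta_j=\operatorname{sign}W_{p+j}$ it equals

$$
a(W_{p_0+1}-W_1)-a^2+\sum_{j=1}^q\big(|W_{p+j}|-\tfrac12\big)=\big\{\sqrt{2/\pi}-\tfrac34+o_p(1)\big\}q.
$$

Since $\sqrt{2/\pi}>3/4$, the maximizer lies outside $\Theta_{A_0}$ with probability tending to one.

**(ii)** Let $\mu$ be Lebesgue measure on $[0,1)$ and let $a=1/1000$. Let $\psi$ equal $1$ on $[0,\frac12)$ and $-1$ elsewhere. Enumerate as $s_0,s_1,\dots$ the dyadic step functions with values $\pm1$ and integral zero. Take $\Theta=\{e_1\}\cup\{ke_2:k=0,1,\dots\}$, $\theta^0=e_1$, and

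$$
g(e_1,\cdot)=1,\qquad g(ke_2,\cdot)=1+a\psi+a^2s_k.
$$

Pointwise, $|g^{1/2}(ke_2,\cdot)-1|\ge a/4$. Hence $h(ke_2,\theta^0)\ge a/8$ and $C_{\min}\ge a^2/64$.

All the functions $g^{1/2}(ke_2,\cdot)$ lie in the single bracket with ends $(1+a\psi\pm a^2)^{1/2}$, whose width is at most $2a^2$. Suppose $A\ne A_0$, $|A|\le1$ and $\mathcal B(\Theta_A,\varepsilon)$ is nonempty. Then $\varepsilon\ge a/16$, so $t>\varepsilon/16$ implies $t>a/256>2a^2$, and the entropy is zero. The entropy for $\Theta_{A_0}=\{0,e_1\}$ is at most $\log2$. This verifies the stated bound.

For each sample the likelihood takes finitely many values, so a maximizer exists. A dyadic partition with at least $2n$ cells supplies an $s_k$ equal to $1$ at every observation. For this $k$, in probability,

$$
n^{-1}L(ke_2)=E_n\log(1+a^2+a\psi)\to\tfrac12\log(1+a^2+a^4)>0.
$$

On the other hand, $L(e_1)=0$ and $n^{-1}L(0)\to\int\log g(0,\cdot)\,d\mu<0$. The claim follows.

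**(iii)** Take $p=n$, $Y_i\sim N(\beta,I_p)$, $\Theta=\{0,e_1,(1+n^{-1/2})e_1\}$ and $\theta^0=e_1$. Assumption A holds with $D=2$, and $C_{\min}=(1-e^{-1/8})/2$. So (3) and (8) hold for large $n$.

The third point of $\Theta$ has $h^2\sim1/(16n)$. Consequently $\mathcal B(\Theta_{A_0},1/n)$ is eventually a singleton. The oracle estimator selects the third point with probability $P(N(0,1)>1/2)$, so $\liminf nEh^2(\hat\theta^{ml},\theta^0)>0$. ∎
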